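# Scheduling on Hybrid Platforms: Conditional Lower Bounds Beyond 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a platform with $m$ CPUs and $k$ GPUs, a scheduler chooses both the processor type and the starting time of each task. For non-preemptive tasks with precedence constraints, List Scheduling approximates the makespan within 3 once the types are given. When the types have to be chosen, the best known ratio is 4.147, but the best known conditional lower bound is still 3. We show that this window cannot be closed at 3. We assume $P\neq NP$ and the hypothesis of Bazzi and Norouzi-Fard, which are also the assumptions behind the bound of 3. Then, for every fixed $k$ and with $m$ part of the input, no polynomial-time algorithm has ratio $3+0.31/k$. With one GPU, none has a ratio below $4-e^{-1/2}\approx 3.393$. Under the same assumptions, we determine the best ratio that a polynomial-time allocation can certify through the usual sum of the two loads and the critical path. It is exactly $1+\omega\approx4.146$, where $\omega>1$ solves $\omega-\ln\omega=2$.

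## 1 Introduction

A typical computing node combines many general-purpose cores with a few accelerators. Some tasks gain a lot from an accelerator and others gain nothing, so the scheduler must decide which tasks deserve this scarce resource. We ask whether this decision makes the problem harder to approximate.

The platform consists of $m$ identical CPUs and $k\le m$ identical GPUs. The application is a directed acyclic graph of sequential tasks. Task $j$ takes time $\overline{p_j}$ on a CPU and $\underline{p_j}$ on a GPU, and these two values are unrelated. A task runs without interruption, after the completion of its predecessors. The objective is to minimize the makespan, whose optimal value is $C^*_{\max}$. This problem is denoted by $(Pm,Pk)\mid prec\mid C_{\max}$.

The known algorithms first compute an *allocation* $A$, which gives a type to every task, and then apply List Scheduling. The resulting makespan is at most
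$$\Gamma(A)=\frac{W_{CPU}}{m}+\frac{W_{GPU}}{k}+CP,$$
where $W_{CPU}$ and $W_{GPU}$ are the total loads of the two types and $CP$ is the length of a critical path under $A$. The allocation of an optimal schedule satisfies $\Gamma(A)\le 3C^*_{\max}$, so an oracle for the allocation would give a 3-approximation.

Fagnon, Kacem, Lucarelli and Simon [5] proved a lower bound of 3 under a hypothesis of Bazzi and Norouzi-Fard [2], stated below as Hypothesis 1. Their bound holds even with such an oracle. They attributed the remaining gap to the difficulty of the allocation, and asked to close it for all $m$ and $k$. The upper bound has since dropped from 5.83 to 4.147 [4], while the lower bound has stayed at 3. It thus remained possible that the allocation costs nothing.

We rule this out. The three results below assume Hypothesis 1 and $P\ne NP$, and $m$ is part of the input.

- **The ratio 3 is out of reach for every fixed $k$** (Theorem 1). No polynomial-time algorithm has a ratio below
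$$\beta_k=3+\frac{1-e^{-(2k-1)/(2k)}}{2k-1}\;\ge\;3+\frac{0.316}{k}.$$
For instance, $\beta_1\approx3.393$ and $\beta_2\approx 3.176$.
- **With several kinds of accelerators, the excess approaches a full unit** (Theorem 2). For $m$ CPUs and $d$ accelerators of distinct types, no ratio below $d+3-3/\sqrt d$ is achievable. The ratio is $d+2$ when the allocation is given.
- **The allocation phase has an exact threshold** (Theorem 3). The best guarantee on $\Gamma(A)/C^*_{\max}$ achievable in polynomial time is $1+\omega\approx 4.146$, whatever method computes $A$.

Two ideas are involved. The graphs of Hypothesis 1 hide an *order* in which tasks can be pipelined. By attaching tasks to tuples of vertices and permuting the coordinates, we make them hide the *allocation* as well. We then use non-preemption to turn a poor allocation into a long schedule: a chain that needs a GPU very often, however briefly, cannot advance while longer tasks occupy all the GPUs.

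### Organization of the paper

Section 2 reviews earlier work. Section 3 describes the reduction shared by all our proofs. Section 4 proves the lower bounds on the approximation ratio, and Section 5 treats the allocation phase. Section 6 lists what remains open.

## 2 Related Work

On identical processors, List Scheduling is a 2-approximation [7]. Svensson [13] showed that this is optimal under a variant of the unique games conjecture. Bazzi and Norouzi-Fard [2] introduced Hypothesis 1 to obtain lower bounds with preemption and for related processors. Jansen and Ohnesorge [9] recently obtained the bound of 2 from $P\neq NP$ alone, by proving a relaxed form of this hypothesis. We do not use their result, and our lower bounds remain conditional on Hypothesis 1. When the type of each task is prescribed, Jaffe [8] showed that the ratio of List Scheduling is at most the number of types plus one.

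For hybrid platforms, surveyed in [3], Kedad-Sidhoum, Monna and Trystram [10] obtained a ratio of 6 by rounding a linear program. Amaris *et al.* [1] extended this approach to more types. Better roundings gave $3+2\sqrt2$ [5], then 5 [6], and then $1+\omega<4.147$, which is due to Chen [4]. Chen also proved that no rounding of this linear program beats $1+\omega$ when $\Gamma(A)$ is compared with the value of the program. Theorem 3 turns this barrier into a hardness result, which covers all polynomial-time algorithms and compares with the true optimum.

Our reduction keeps from [2, 5] the pipelining of layers that saturate different resources. Letting a hidden partition single out one coordinate of a permuted tuple is in the spirit of Raghavendra and Steurer [11]. The allocation phase is close to the discrete time-cost tradeoff problem. For that problem, Skutella [12] introduced threshold rounding, and Svensson [14] used hidden cyclic shifts to prove hardness.

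## 3 A Reduction That Hides the Allocation

**Hypothesis 1** ($q$-partite problem [2], as used in [5]). *For all $\varepsilon,\delta>0$ and all integers $q,Q>1$, the following problem is NP-hard. We are given a graph $G_q$ with layers $V_1,\dots,V_q$ of size $n$, and edge sets $E_i$ between $V_i$ and $V_{i+1}$. We must distinguish two cases.*

- *YES case: each $V_i$ has a partition into blocks $V_{i,0},\dots,V_{i,Q-1}$ of size at least $(1-\varepsilon)n/Q$, such that no edge joins $V_{i,j}$ to $V_{i+1,j'}$ when $j>j'$.*
- *NO case: for each $i<q$, any two sets $S\subseteq V_i$ and $T\subseteq V_{i+1}$ of size $\lfloor\delta n\rfloor$ are joined by an edge.*

### 3.1 The construction

A *CPU task* has infinite processing time on a GPU, and a *GPU task* has infinite processing time on a CPU. Infinity can always be replaced by a number larger than the lower bound that we prove in the NO case.

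**Patterns.** Fix integers $L\ge\max(6,k)$ and $R\ge2$, and let $N=n^R$.

- A *component* is a task graph together with a permutation $\pi$ of $\{0,\dots,R-1\}$. The permutation is the identity unless we specify it.
- A *stage* is a nonempty set of components.
- A *track* is a sequence of stages.
- A *pattern* is a sequence of $\Lambda>L$ tracks, together with a *frame length* $F$.

The task graphs and $F$ may depend on $N$, and the task graphs will have polynomial size. The numbers of tracks, stages and components do not depend on $N$.

The last track of each pattern is the *CPU track*. Let $X$ be the total number of tasks in the components of the other tracks, and set
$$m=(L+1)NX.$$
The CPU track has one stage with one component, made of $L^2X$ independent CPU tasks of length $F$. The load of $N$ copies of this component is
$$NL^2XF\;\ge\; m\,(L-1)F. \tag{1}$$

**Parameters.** Let $\delta=1/(LR)$. Since $\Lambda>L$, we can choose a large multiple $Q$ of $\Lambda$, and then a small $\varepsilon>0$, such that
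$$(1+Q\varepsilon)^R\Big(\frac1{\Lambda R}+\frac{R^2}{Q}\Big)\le\frac1{LR}. \tag{2}$$
Repeat the pattern $H=RQ$ times. This gives $H\Lambda$ *occurrences* of tracks, numbered from 0. Number their stages consecutively from 1 to $q$. The values $q,Q,\varepsilon,\delta$ are constants, and we apply Hypothesis 1 to them.

**Reduction.** For a tuple $\mathbf v=(v_0,\dots,v_{R-1})\in V_i^R$, let $\pi\mathbf v$ be the tuple having $v_r$ in position $\pi(r)$. Two tuples $\mathbf u\in V_i^R$ and $\mathbf w\in V_{i+1}^R$ are *adjacent* if $(u_r,w_r)\in E_i$ for every $r$. The instance $\mathcal I$ is defined by two rules.

- For each component of stage $i$, with permutation $\pi$, and each $\mathbf v\in V_i^R$, create a copy of its task graph. This copy has *entry* $\mathbf v$ and *exit* $\pi\mathbf v$.
- A copy in stage $i$ is *linked* to a copy in stage $i+1$ if the exit of the first is adjacent to the entry of the second. In this case, every task of the first copy precedes every task of the second.

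Each component of stage $i$ has $N$ copies, and $\mathcal I$ is built in polynomial time.

### 3.2 Analysis of the construction

**Lemma 1** (Batches). *In the YES case, the copies can be partitioned into a sequence of at most $H(\Lambda+1)$ batches. Each copy can moreover be given an entry phase and an exit phase in $\{0,\dots,R-1,\bot\}$, so that the following properties hold.*

1. *A copy with permutation $\pi$ and entry phase $h$ has exit phase $\pi(h)$, where $\pi(\bot)=\bot$.*
2. *Every link leads to a later batch or stays within a batch. In the second case, it joins consecutive stages of one occurrence of a track, and the exit phase of its origin is the entry phase of its destination.*
3. *For each component of the pattern and each $h\in\{0,\dots,R-1\}$, a batch contains at most $N/(LR)$ copies with entry phase in $\{h,\bot\}$. In particular, it contains at most $N/L$ copies of this component.*
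4. *A batch contains at most $m$ tasks.*

*Proof.* Let $g(v)$ be the index of the block containing $v$. The *profile* of a tuple $\mathbf v$ is $(g(v_0),\dots,g(v_{R-1}))$, and its *rank* is the sum of its profile. Its *phase* is the position of the largest value of its profile if this position is unique, and $\bot$ otherwise. A copy takes the phases of its entry and of its exit, which gives Property 1.

The entry and the exit of a copy have the same rank $c$. If the copy belongs to occurrence $o$, we put it in batch $o+c$. This index is less than $H\Lambda+RQ=H(\Lambda+1)$.

No coordinate of the profile decreases from a tuple to an adjacent tuple of the next layer. So either the rank increases or the profile is unchanged. The occurrence number does not decrease along a link either. Property 2 follows.

Now fix a component of the pattern and a batch. A profile contributes copies of this component to this batch only if its sum lies in one particular residue class modulo $\Lambda$. It then contributes from at most one occurrence. A block has at most $(1+Q\varepsilon)n/Q$ vertices, so the profile contributes at most $(1+Q\varepsilon)^RN/Q^R$ copies.

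Consider a uniformly random profile. Its sum is uniform modulo $\Lambda$, because $\Lambda$ divides $Q$. By symmetry of the coordinates, it has the required residue and phase $h$ with probability at most $1/(\Lambda R)$. It has phase $\bot$ with probability at most $R^2/Q$. Property 3 now follows from (2).

Finally, a batch contains at most $(N/L)(L^2X+X)\le m$ tasks. ∎

By Property 4, each task of a batch can have a private CPU. If every batch can be scheduled within time $F$, then running the batches in order gives
$$C^*_{\max}\le H(\Lambda+1)F. \tag{3}$$

In the NO case, on the contrary, the stages can hardly overlap.

**Lemma 2** (Separation). *In the NO case, consider any allocation and any execution of $\mathcal I$ within $[0,C]$ that respects the precedence constraints, on any number of processors. There are times $0=t_0\le\dots\le t_q=C$ such that, for each component of each stage $i$, at least $(1-2/L)N$ of its copies are executed entirely within $I_i=[t_{i-1},t_i]$.*

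*Proof.* We first show by induction on $r$ that two sets $S\subseteq V_i^r$ and $T\subseteq V_{i+1}^r$ of density at least $r\delta$ contain two tuples joined by an edge in every coordinate. For $r=1$, this is the NO case.

For $r>1$, call $v\in V_i$ *heavy* if the set $\{\mathbf x:(v,\mathbf x)\in S\}$ has density at least $(r-1)\delta$. The density of $S$ is at most the fraction of heavy vertices plus $(r-1)\delta$, so this fraction is at least $\delta$. The same holds for $T$. Hence an edge joins a heavy vertex for $S$ to a heavy vertex for $T$, and induction applies to the remaining coordinates.

Recall that $R\delta=1/L$, and fix $1\le i<q$. For $\mathbf u\in V_i^R$, let $f(\mathbf u)$ be the last completion time in the copies of stage $i$ with exit $\mathbf u$. For $\mathbf w\in V_{i+1}^R$, let $s(\mathbf w)$ be the first starting time in the copies of stage $i+1$ with entry $\mathbf w$. Adjacent tuples satisfy $f(\mathbf u)\le s(\mathbf w)$.

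Let $t_i$ be the $\lceil N/L\rceil$-th largest value of $f$, counted with multiplicity. Fewer than $N/L$ tuples have $f>t_i$, and at least $N/L$ have $f\ge t_i$. By the first part of the proof, fewer than $N/L$ tuples have $s<t_i$.

The copies of a component in a stage have distinct entries and distinct exits. So at most $2N/L$ of them start before $t_{i-1}$ or end after $t_i$. Some copy remains, which also gives $t_{i-1}\le t_i$. ∎

## 4 Conditional Lower Bounds on the Approximation Factor

### 4.1 CPUs and GPUs

**Theorem 1.** *Assume Hypothesis 1 and $P\ne NP$. For every fixed $k\ge1$ and every $\alpha>0$, the problem $(Pm,Pk)\mid prec\mid C_{\max}$, with $m$ part of the input, has no polynomial-time $(\beta_k-\alpha)$-approximation.*

A *probe* is a very short GPU task. All probes have the same positive length, chosen so that their total length in $\mathcal I$ is 1. A *probe chain of length $a$ and step $\gamma$* is a path that repeats $a/\gamma$ times a probe followed by a CPU task of length $\gamma$.

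**Lemma 3** (Blocking). *Suppose that an interval $I$ of a schedule contains a probe chain of length $a$ and step $\gamma$. Suppose that it also contains a set $\mathcal F$ of other tasks, each run on a GPU for time $L\gamma$, with total length $w$. Then $k|I|\ge a+(1-1/L)w$.*

*Proof.* To each probe of the chain, completed at time $t$, associate the interval $[t,t+\gamma)$. These $a/\gamma$ intervals are disjoint and lie in $I$. At most $|\mathcal F|=w/(L\gamma)$ of them contain the starting time of a task of $\mathcal F$. During each of the others, the GPU that has just completed the probe runs no task of $\mathcal F$, because there is no preemption. So at least $a-w/L$ units of GPU time in $I$ are not spent on $\mathcal F$, while $w$ units are. ∎

**The frame.** Let $R=2$ and $z=(2k-1)/(2k)$. We describe nested time intervals called *runs* and *slots*. A run of level $s$ has length $a_s$, and a slot of level $s$ has length $b_s$, where
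$$a_s=N(2kL)^{L+1}(L+1+z)^{s-1},\qquad b_s=\frac{z\,a_s}{L}.$$
For $1\le s\le L$, a run of level $s+1$ consists of $L+1$ runs of level $s$, numbered $0,\dots,L$, and $L$ slots of level $s$. Slot $j$ lies between runs $j-1$ and $j$. The frame $[0,F]$ is one run of level $L+1$. All these lengths are integer multiples of $NL^L$.

Two consecutive runs of level $s$ in the frame are separated by exactly one slot, of level at least $s$. The runs of level $s$ cover a fraction
$$y_s=\Big(\frac{L+1}{L+1+z}\Big)^{L+1-s}$$
of the frame. We write $y=y_1$.

**The pattern.** A *choice stage of level $s$* has two components.

- The first is a probe chain of length $a_s$ and step $L^{s-1}$.
- The second is a *bundle* of $(2k-1)a_s/(NL^s)$ independent tasks with $\overline{p_j}=2a_s$ and $\underline{p_j}=L^s$. Its permutation exchanges 0 and 1.

The pattern has $\Lambda=L+2$ tracks.

- For $1\le s\le L$, track $s$ follows the frame from left to right. For each run of level $s+1$, it has $L$ choice stages of level $s$. For each slot between two such runs, it has a *waiting stage*, made of one CPU task with the length of this slot.
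- The *GPU track* has one stage with one component, made of $kLyF/N$ independent GPU tasks of length 1.
- The last track is the CPU track.

To see the idea, take $k=1$. In the NO case, a choice stage takes about $2a_s$ whatever the allocation. Either a task of the bundle runs on a CPU, or the bundles block the chain for a time $a_s$. In the YES case, phase 1 runs $a_s$ time units behind phase 0. A bundle going from phase 0 to phase 1 then has enough time for the CPUs, and only the other half of the bundles need the GPU. So the stage contributes about $a_s$ to the critical path and $a_s/2$ to the GPU load, and these sum to less than $2a_s$. The nested levels keep the tracks from blocking each other.

**Lemma 4** (Completeness). *In the YES case, $C^*_{\max}\le H(L+3)F+1$.*

*Proof.* We first give the probes length zero and schedule one batch within the frame. We never place a probe strictly inside the execution of another task on the same GPU.

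*Timetable.* The tasks of the CPU track run during the whole frame. The batch has at most $kyF$ tasks from the GPU track. We place them at integer times in the runs of level 1, which offer exactly $kyF$ positions. The tasks of a waiting stage run during the corresponding slot.

Consider a run of level $s+1$ and its choice stages $j=1,\dots,L$ in track $s$. We use the runs and slots of level $s$ that it contains as follows.

| Entry phase | Probe chain | Bundle |
|---|---|---|
| $0$ | in run $j-1$ | on CPUs, from the start of run $j-1$ |
| $1$ | in run $j$ | on GPUs, in slot $j$ |
| $\bot$ | in run $j-1$ | on GPUs, in slot $j$ |

*Precedence constraints.* The copies of stage $j$ with exit phase $0$ or $\bot$ are complete when run $j$ begins. The copies of stage $j+1$ with such an entry phase start no earlier. The copies of stage $j$ with exit phase 1 are complete when run $j$ ends. The copies of stage $j+1$ with entry phase 1 start no earlier. All $L$ stages stay inside their run of level $s+1$, so the links with waiting stages are respected too. By Lemma 1, there are no other links within the batch.

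*Processors.* Each task run on a CPU has a private one. A slot of level $s$ receives at most $N/(2L)$ bundles, by Property 3 with $h=1$. Their load is at most
$$\frac N{2L}\cdot\frac{(2k-1)a_s}{N}=k\,b_s.$$
Their tasks have length $L^s$, which divides $b_s$. So they fit on the $k$ GPUs, with starting times that are multiples of $L^s$.

The probes of a chain of level $s$ fall at multiples of $L^{s-1}$ within a run of level $s$. In this run, the other tasks on the GPUs have lengths $L^{s'}$ with $0\le s'<s$, and each starts at a multiple of its length. So no probe falls strictly inside one of them. We put all probes on the first GPU.

By (3), we obtain a schedule of length at most $H(L+3)F$. Now restore the lengths of the probes, keep the order of the tasks on each processor, and start every task as early as possible. These orders are compatible with the precedence constraints, because two simultaneous probes are incomparable. The makespan is the length of a longest path in the graph formed by both kinds of constraints. It therefore grows by at most 1. ∎

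**Lemma 5** (Soundness). *In the NO case,*
$$C^*_{\max}\ge H(L-5)F\Big(2+y+\frac{1-y}{z}\Big).$$

*Proof.* Apply Lemma 2 to an optimal schedule. We bound the length of each interval $I_i$.

Let $i$ be a choice stage of level $s$. Then $I_i$ contains a probe chain and at least $(1-2/L)N$ bundles. If a task of one of these bundles runs on a CPU, then $|I_i|\ge2a_s$. Otherwise, Lemma 3 applies with $w\ge(1-2/L)(2k-1)a_s$, and gives
$$k|I_i|\ge a_s+(1-3/L)(2k-1)a_s.$$
In both cases, $|I_i|\ge(1-3/L)\,2a_s$.

The interval of a waiting stage is at least as long as its slot. Track $s$ has $Ly_{s+1}F/a_{s+1}$ choice stages, and its waiting stages have total length $(1-y_{s+1})F$. One occurrence of track $s$ thus contributes at least $(1-3/L)F$ times
$$1-y_{s+1}+\frac{2L\,y_{s+1}}{L+1+z}=1+\frac{L-1-z}{L+1+z}\,y_{s+1}.$$
The geometric sum $\sum_{s=1}^Ly_{s+1}$ equals $(1-y)(L+1+z)/z$. Since $z<1$, tracks $1,\dots,L$ together contribute at least
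$$(1-3/L)F\,\Big(L+(L-2)\frac{1-y}{z}\Big).$$

By its load, the GPU track contributes at least $(1-2/L)LyF$. By (1), the CPU track contributes at least $(1-2/L)(L-1)F$. Each of the $H$ repetitions of the pattern therefore contributes at least
$$(1-3/L)(L-2)F\Big(2+y+\frac{1-y}z\Big).$$
The lemma follows from $(1-3/L)(L-2)\ge L-5$. ∎

*Proof of Theorem 1.* When $L$ grows, $y$ tends to $e^{-z}$. The upper bound of Lemma 4 is at most $H(L+4)F$. So the ratio between the bounds of Lemmas 5 and 4 is at least a quantity that does not depend on $n$ and tends to
$$2+e^{-z}+\frac{1-e^{-z}}{z}=3+\frac{1-e^{-z}}{2k-1}=\beta_k.$$
Choose $L$ such that this quantity exceeds $\beta_k-\alpha$. A $(\beta_k-\alpha)$-approximation algorithm would then distinguish the two cases of Hypothesis 1 in polynomial time. ∎

Since $(1-e^{-z})/z$ is decreasing and $z<1$, we have $\beta_k\ge3+(1-1/e)/(2k)$. This is the estimate given in the introduction.

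### 4.2 Several types of accelerators

Lemmas 1 and 2 do not depend on the number of types. With more accelerators, a longer cycle of phases can be used.

**Theorem 2.** *Assume Hypothesis 1 and $P\neq NP$. Fix $d\ge1$ and $\alpha>0$. Consider platforms with $m$ identical CPUs, where $m$ is part of the input, and $d$ further processors of distinct types, with unrelated processing times. Non-preemptive makespan minimization under precedence constraints has no polynomial-time $(d+3-3/\sqrt d-\alpha)$-approximation on these platforms.*

*Proof.* Let $L$ be a multiple of $d$, and set
$$R=\lfloor\sqrt d\rfloor+1,\qquad \lambda=\frac{(R-1)^2}{Rd},\qquad a=NLRd.$$
The frame consists of runs $0,\dots,L+R-2$ of length $a$. Slot $j$ has length $\lambda a$, which is an integer, and lies between runs $j-1$ and $j$.

The pattern has $\Lambda=L+d+1$ tracks. Besides the CPU track, each accelerator has the following tracks, whose tasks cannot use any other accelerator.

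- It has one *load track*, with a single component of $L^2a/N$ independent unit tasks that need this accelerator.
- It has $L/d$ tracks of $L$ choice stages each. Such a stage has a probe chain of length $a$ and step 1. It also has a bundle of $(R-1)a/(NL)$ independent tasks, which take time $Ra$ on a CPU and $L$ on the accelerator. The permutation of the bundle is $h\mapsto h-1 \bmod R$.

*Completeness.* Consider a batch. A load track brings at most $La$ tasks, which we place at integer times in the runs. In choice stage $j\in\{1,\dots,L\}$, we proceed as follows.

- A chain with entry phase $h$ uses run $j-1+h$. With entry phase $\bot$, it uses run $j-1$.
- A bundle with entry phase $h\ge1$ uses the accelerator in slot $j-1+h$. With entry phase $\bot$, it uses slot $j$.
- A bundle with entry phase 0 starts on CPUs at the beginning of run $j-1$. It is complete by the end of run $j+R-2$.

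Within a slot, each accelerator treats its bundles by increasing stage number.

Every copy of stage $j<L$ with exit phase $h$ is executed before or in slot $j+h$. Every copy of stage $j+1$ with entry phase $h$ is executed in or after that slot. Here $\bot$ is read as 0. So the links are respected.

By Property 3, the load of an accelerator in a slot is at most
$$\frac Ld\cdot(R-1)\cdot\frac N{LR}\cdot\frac{(R-1)a}{N}=\lambda a.$$
The probes fall at integer times in the runs, and we handle them as in Lemma 4. Hence $C^*_{\max}\le H(L+d+2)F+1$.

*Soundness.* Lemma 2, and Lemma 3 with $k=1$, show as before that each choice stage contributes at least $(1-3/L)Ra$. Adding the load tracks and the CPU track gives
$$C^*_{\max}\ge H(1-3/L)\big(L^2Ra+dL^2a+(L-1)F\big).$$

When $L$ grows, $F/(La)$ tends to $1+\lambda$. The ratio of the two bounds therefore tends to
$$1+\frac{R+d}{1+\lambda}=d+1+\frac{2-1/R}{1+\lambda}\ge d+3-\frac1R-2\lambda.$$
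Both $1/R$ and $\lambda$ are at most $1/\sqrt d$, and we conclude as for Theorem 1. ∎

## 5 The Exact Threshold of the Allocation Phase

We return to two types. Recall that $\omega\approx3.146$ satisfies $\omega-\ln\omega=2$.

**Theorem 3.** *An allocation with $\Gamma(A)\le(1+\omega)C^*_{\max}$ can be computed in polynomial time. Assume Hypothesis 1 and $P\ne NP$, and fix $k\geq 1$ and $\alpha>0$. Then, with $m$ part of the input, no polynomial-time algorithm always returns an allocation with $\Gamma(A)\le(1+\omega-\alpha)C^*_{\max}$.*

The ratio $1+\omega$ is due to Chen [4]. We include a short proof of it, in order to have both statements in terms of $\Gamma$.

*Proof of the upper bound.* The linear program of [10] provides a value $C\le C^*_{\max}$ and fractions $x_j\in[0,1]$ such that
$$\sum_j x_j\overline{p_j}\le mC,\qquad \sum_j(1-x_j)\underline{p_j}\le kC.$$
Moreover, every path has length at most $C$ for the durations $x_j\overline{p_j}+(1-x_j)\underline{p_j}$.

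Draw $\theta$ uniformly from $[1/\omega,1]$. Allocate $j$ to a CPU if $\overline{p_j}\le\underline{p_j}$ or $x_j\ge\theta$, and to a GPU otherwise. Let $\mu=\omega/(\omega-1)$. Each duration is multiplied by at most $1/\theta$, so $\mathbb E[CP]\le\mu C\ln\omega$.

The expected contribution of $j$ to $W_{CPU}/m+W_{GPU}/k$ is at most
$$x_j\overline{p_j}/m+\mu(1-x_j)\underline{p_j}/k.$$
When $\overline{p_j}\le\underline{p_j}$, this follows from $m\ge k$. Otherwise, it follows from $\Pr[\theta\le x_j]\le x_j$ and $\Pr[\theta>x_j]\le\mu(1-x_j)$.

Hence $\mathbb E[\Gamma(A)]\le(1+\mu+\mu\ln\omega)C=(1+\omega)C$. The thresholds produce only linearly many allocations, and we keep the best one. ∎

**The pattern.** For the lower bound, let $L+1$ be prime, and set
$$P=\lfloor\omega L\rfloor,\qquad R=P!,\qquad u=LN.$$
A *graded stage* has the following components.

- One component is a single CPU task of length $Lu$.
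- For each integer $p$ with $L<p\le P$, *bundle $p$* consists of $kL$ independent tasks with $\overline{p_j}=pu$ and $\underline{p_j}=1$. Its permutation is
$$\pi_p(h)=\begin{cases}h-L&\text{if } (h\bmod p)\ge L,\\ h-L+p&\text{otherwise.}\end{cases}$$

The map $\pi_p$ rotates each group of $p$ consecutive phases, so it is indeed a permutation.

The pattern has $L+1$ tracks of $R$ graded stages each, followed by the CPU track, so $\Lambda=L+2$. The frame consists of $(L+2)R$ *cells* of length $(L+5)N$, numbered from 0. Thus $F=(L+2)(L+5)RN$.

**Lemma 6** (Completeness). *In the YES case, $C^*_{\max}\le H(L+3)F$.*

*Proof.* Consider a batch, and number the graded stages of each track $j=0,\dots,R-1$. A copy of stage $j$ with entry phase $h$ and exit phase $h'$ receives a window. It extends from the start of cell $(L+1)j+h$ to the start of cell $(L+1)(j+1)+h'$, where $\bot$ is read as 0. These windows lie in the frame and respect the links within the batch.

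The single CPU task has a window of $L+1$ cells and fits in it. A copy of bundle $p$ with $h\neq\bot$ and $(h\bmod p)<L$ has a window of $p+1$ cells, and we run it on CPUs. We run every other bundle on the GPUs, in the first cell of its window. It remains to bound the GPU load of a cell.

Fix a cell $i$ and one of the $L+1$ tracks. An entry phase $h\ne\bot$ can use this cell only if $h\equiv i \pmod{L+1}$, and then for at most one stage. There are $R/(L+1)$ such phases. If $p$ is coprime to $L+1$, the Chinese remainder theorem shows that a fraction $1-L/p$ of them satisfy $(h\bmod p)\ge L$. At most three values of $p$ are not coprime to $L+1$. Moreover,
$$\sum_{p=L+1}^{P}\Big(1-\frac Lp\Big)\le 1+\int_L^{\omega L}\Big(1-\frac Lx\Big)dx=1+L(\omega-1-\ln\omega)=L+1.$$
So at most $(L+4)R/(L+1)$ pairs $(h,p)$ use the cell. By Property 3, each pair brings at most $N/(LR)$ copies, that is, a load of at most $kN/R$. Over the $L+1$ tracks, this gives at most $(L+4)kN$.

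In each track, the copies with entry phase $\bot$ use the cell for at most one stage. Together they add a load of at most $(L+1)P\cdot kN/R\le kN$.

The cell thus receives at most $(L+5)kN$ unit tasks, which fit on the $k$ GPUs. We conclude with (3). ∎

**Lemma 7** (Soundness). *In the NO case, every allocation satisfies*
$$\Gamma(A)\ge H\big((L+1)(L-2)PRN+(L-1)F\big).$$

*Proof.* Execute the tasks as early as possible under $A$, with unlimited processors. This takes time $CP$. Apply Lemma 2 to this execution.

Consider a graded stage $i$, and the copies of its components that lie within $I_i$. Let $p^*$ be the largest $p$ such that one of these copies of bundle $p$ has a task on a CPU. If there is none, let $p^*=L$. In both cases, $|I_i|\ge p^*u$.

For each $p>p^*$, bundle $p$ brings a GPU load of at least $(1-2/L)ku$. The stage therefore contributes to $CP+W_{GPU}/k$ at least
$$p^*u+(1-2/L)(P-p^*)u\ge(L-2)PN.$$
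There are $H(L+1)R$ graded stages. In addition, (1) gives $W_{CPU}/m\ge H(L-1)F$. ∎

*Proof of the lower bound of Theorem 3.* The ratio between the bounds of Lemmas 7 and 6 is
$$\frac{(L+1)(L-2)P}{(L+2)(L+3)(L+5)}+\frac{L-1}{L+3},$$
which tends to $\omega+1$. Choose $L$ such that it exceeds $1+\omega-\alpha$. The value $\Gamma(A)$ is computable in polynomial time. An algorithm with the excluded guarantee would therefore distinguish the two cases of Hypothesis 1. ∎

Theorem 3 limits what can be proved through $\Gamma$. It does not exclude a better approximation ratio obtained from a different bound on the makespan.

## 6 Conclusion

Under the assumptions that gave the lower bound of 3, we showed that choosing the processor types makes hybrid scheduling strictly harder to approximate. This holds for every fixed number of GPUs, with $m$ part of the input. The approximability window of the general problem becomes $[3.393,\,4.147]$. Under the same assumptions, its upper end is the exact limit of analyses that add the two loads to the critical path.

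We have not determined the threshold of the scheduling problem itself, even for one GPU. We also leave open whether the excess over 3 is of order exactly $1/k$. Finally, our instances use unrelated processing times, whereas the bound of 3 in [5] also holds for related processors. It would be interesting to know whether the allocation has a price in that case too.

## References

[1] M. Amaris, G. Lucarelli, C. Mommessin, D. Trystram. Generic algorithms for scheduling applications on heterogeneous multi-core platforms. arXiv:1711.06433.

[2] A. Bazzi, A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. ESA 2015. arXiv:1507.01906.

[3] O. Beaumont, L.-C. Canon, L. Eyraud-Dubois, G. Lucarelli, L. Marchal, C. Mommessin, B. Simon, D. Trystram. Scheduling on two types of resources: a survey. arXiv:1909.11365.

[4] C.-Y. Chen. Approximation algorithms for scheduling task graphs on CPU/GPU platforms: sharper bounds for sequential and moldable tasks. arXiv:2612.19823.

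[5] V. Fagnon, I. Kacem, G. Lucarelli, B. Simon. Scheduling on hybrid platforms: improved approximability window. LATIN 2020.

[6] V. Fagnon, G. Lucarelli, C. Rapine. Makespan minimization for scheduling on heterogeneous platforms with precedence constraints. Euro-Par 2024.

[7] R. L. Graham. Bounds on multiprocessing timing anomalies. SIAM Journal on Applied Mathematics 17, 1969.

[8] J. M. Jaffe. Bounds on the scheduling of typed task systems. SIAM Journal on Computing 9, 1980.

[9] K. Jansen, F. Ohnesorge. The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.

[10] S. Kedad-Sidhoum, F. Monna, D. Trystram. Scheduling tasks with precedence constraints on hybrid multi-core machines. IPDPS Workshops 2015.

[11] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC 2010.

[12] M. Skutella. Approximation algorithms for the discrete time-cost tradeoff problem. Mathematics of Operations Research 23, 1998.

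[13] O. Svensson. Hardness of precedence constrained scheduling on identical machines. SIAM Journal on Computing 40, 2011.

[14] O. Svensson. Hardness of vertex deletion and project scheduling. arXiv:1206.3408.
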